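# Graves–Lai Without Stationarity: Exploring When It Is Cheapest

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard sampling is an asymptotically optimal bandit algorithm whose sampling probabilities are explicit. On i.i.d. data this randomization brings no gain in the optimal regret constant, since deterministic algorithms attain it too. We show that explicit randomization allows a sharp theory of logarithmic regret without the i.i.d. assumption. We consider finitely many actions with general structure and feedback. The model in each round is an arbitrary member of a known class, and we assume only that the cumulative reward of one action leads by a linear margin. We give one anytime algorithm with $O(\ln T)$ regret on every such sequence. Its constant is the Graves–Lai constant with two changes. First, the class is replaced by its convex hull. Second, all regimes to which the sequence keeps returning are pooled, so the constant is at most that of the *easiest* one. A lower bound shows that this constant is optimal when all regimes recur and ties can be broken.

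## 1 INTRODUCTION

In a bandit problem, a learner repeatedly chooses one of $K$ actions and observes the outcome of that action only. For i.i.d. outcomes, the best possible regret after $T$ rounds is $(C+o(1))\ln T$. The constant $C$ was found by Lai and Robbins (1985) and Burnetas and Katehakis (1996) for unrelated arms, and by Graves and Lai (1997) for structured problems.

Bian and Jun (2022) analyze Maillard sampling (MS), which pulls arm $a$ with probability
$$p_{t,a}\propto \exp\big(-N_{t-1,a}\hat\Delta_{t-1,a}^2/(2\sigma^2)\big).$$
Here $N_{t-1,a}$ is the pull count, $\hat\Delta_{t-1,a}$ is the empirical gap, and $\sigma^2$ is the sub-Gaussian parameter. Their reason for preferring MS is that known probabilities permit inverse propensity weighting.

Such weighting is unbiased even when the environment changes arbitrarily, whereas the regret guarantee of MS requires that it never change. We ask whether the regret theory can be freed from stationarity as well:

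> What is the optimal constant in front of $\ln T$ when the environment is an arbitrary sequence in which one action is best on average?

To our knowledge, the best published anytime bound under this assumption is $O(\ln^2T\ln\ln T)$, for unstructured bandits (Pogodin and Lattimore, 2019). We make two contributions.

First, we propose *priced sampling* (PS), which applies to any compact model class (Section 4). We associate with each sequence a set of stationary problems, called its *regimes*. The regret of PS never exceeds the Graves–Lai bound of the hardest regime, computed in the convex hull of the class. If some regimes recur, it does not exceed the bound of the easiest of them. For $K$-armed bandits with rewards in $[0,1]$ and a nonempty set $\mathcal R$ of recurrent regimes, the result reads
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\ln T}\le\sum_{a\ne1}\ \inf_{\nu\in\mathcal R}\frac{\Delta_a(\nu)}{\mathcal K_{\inf}(\nu_a,\mu_1(\nu))}.\tag{1}$$
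Here arm 1 is best, and $\mathcal K_{\inf}(P,x)$ is the smallest $\mathrm{KL}(P\|P')$ over laws $P'$ on $[0,1]$ with mean at least $x$. Each arm is thus ruled out in the regime where this is cheapest, although the learner is told neither the regimes nor when they occur.

Second, we prove a matching lower bound (Section 5). It shows that neither the convex hull nor the pooled constant can be improved.

Section 6 shows that both effects can be large. For two Bernoulli arms with a fixed gap $\Delta$, a drifting base rate reduces the optimal constant from order $1/\Delta$ to at most 1. For unimodal bandits, the convex hull raises it by a factor close to $K-1$.

| | Environment | Structure | Regret | $\tilde O(\sqrt{KT})$ on all sequences |
|---|---|---|---|---|
| MS (Bian and Jun, 2022) | i.i.d. | none | $\sum_a 2\sigma^2\ln T/\Delta_a$ | not shown |
| Dong and Ma (2023) | i.i.d. | general | Graves–Lai | not shown |
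| Zimmert and Seldin (2021) | fixed gaps in each round | none | $O(\ln T)$ | yes |
| Seldin and Slivkins (2014) | gap on average | none | $O(\ln^3T)$ | yes |
| Pogodin and Lattimore (2019) | gap on average | none | $O(\ln^2T\ln\ln T)$ | yes |
| PS (**this work**) | gap on average | general | pooled Graves–Lai | not shown |

*Table 1: Asymptotic regret guarantees.*

## 2 PRELIMINARIES

**Notations.** Observations lie in a compact metric space $\mathcal O$, and the reward is a known continuous function $r:\mathcal O\to[0,1]$. A *model* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of laws on $\mathcal O$, where $K\ge2$. Models carry the weak topology. We write
$$\nu_a[f]=\int f\,d\nu_a,\qquad\mu_a(\nu)=\nu_a[r],\qquad\Delta_a(\nu)=\max_b\mu_b(\nu)-\mu_a(\nu).$$
Action $b$ *wins by $d$* in $\nu$ if $\mu_b(\nu)\ge\mu_a(\nu)+d$ for all $a\neq b$.

The learner knows a compact class $\mathcal M$ of models. Its closed convex hull $\mathcal C$ is the set of barycenters of probability measures on $\mathcal M$. The sets
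$$\mathcal A_b=\{\nu\in\mathcal C:\Delta_b(\nu)=0\}$$
are compact and convex.

**Protocol.** The environment is a fixed sequence $z=(z_1,z_2,\dots)$ in $\mathcal M$. In round $t$ the learner picks $I_t$ and observes $o_t\sim(z_t)_{I_t}$. The regret is
$$\mathrm{Reg}_T(z)=\max_b\sum_{t\le T}\mu_b(z_t)-\mathbb E\sum_{t\le T}\mu_{I_t}(z_t).$$
Constant sequences are stochastic bandits. Taking $\mathcal M$ to be all tuples of point masses on $[0,1]$ gives the oblivious adversarial bandit.

The sequence $z$ *has a gap* if some action, labeled 1 in the analysis, satisfies
$$\underline\Delta_a:=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big(\mu_1(z_t)-\mu_a(z_t)\big)>0\qquad\text{for all }a\ne1.$$
Action 1 may still be the worst action in a constant fraction of the rounds. An anytime algorithm is *consistent* if, for every $z$ with a gap and every $\alpha>0$, we have $\mathrm{Reg}_T(z)\le T^\alpha$ for all large $T$.

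**Regimes.** A *window* $W$ is a finite interval of rounds. A learner with logarithmic regret explores at a rate of order $1/t$, so we define the length and the average of $W$ by
$$|W|=\sum_{t\in W}\frac1t,\qquad z_W=\frac1{|W|}\sum_{t\in W}\frac{z_t}{t}\in\mathcal C.$$
A *regime* of $z$ is a limit of averages $z_{W_n}$ with $|W_n|\to\infty$. The set $\mathcal L(z)$ of regimes is nonempty and compact. Each of its neighborhoods contains $z_W$ for all long enough $W$.

Let $\kappa_T=(\ln\ln T)^5$. A regime $\nu$ is *recurrent* if, for every neighborhood $U$ of $\nu$ and all large $T$, some window satisfies
$$W\subset[T,\,T^{1+1/\kappa_T}],\qquad|W|\ge\kappa_T,\qquad z_W\in U.$$
We denote the possibly empty set of recurrent regimes by $\mathcal R(z)$. A recurrent regime may occupy a vanishing fraction of the total length. These definitions also apply to sequences in $\mathcal C$.

**Lemma 1.** *If $z$ has a gap, then $\liminf_{|W|\to\infty}\big(\mu_1(z_W)-\mu_a(z_W)\big)\ge\underline\Delta_a$ for all $a\ne1$. If $\frac1T\sum_{t\le T}z_t\to\nu$, then $\mathcal L(z)=\mathcal R(z)=\{\nu\}$.*

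Proofs not given in the main text are in the appendix.

**Regret optimality.** Let action 1 be the unique best action of $\nu$. The Graves–Lai constant of $\nu$ in a class $\mathcal N$ is
$$\mathrm{GL}(\nu,\mathcal N)=\inf_{c\ge0}\Big\{\sum_{a\ne1}c_a\Delta_a(\nu):\ \sum_{a\ne1}c_a\mathrm{KL}(\nu_a\|\nu'_a)\ge1\ \text{ for every alternative }\nu'\Big\}.$$
An alternative is a model $\nu'\in\mathcal N$ with $\nu'_1=\nu_1$ in which some $b\neq1$ is optimal. We use the convention $0\cdot\infty=0$.

We extend this constant to sets of models through its dual. A vector of *prices* $w=(w_b)_{b\ne1}\ge0$ is *feasible at $\nu$* if there are models $\nu^b\in\mathcal A_b$, one for each $b$ with $w_b>0$, such that
$$\sum_b w_b\,\mathrm{KL}(\nu_a\|\nu^b_a)\le\Delta_a(\nu)\qquad\text{for all }a\in[K].\tag{2}$$
The case $a=1$ forces $\nu^b_1=\nu_1$. One can read $w_b$ as the regret we are willing to pay for one nat of evidence against $b$. Then (2) says that no action supplies evidence at a profit.

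For a nonempty set $\mathcal S$ of models with unique best action 1, define
$$C(\mathcal S)=\sup\{\|w\|_1:\ w\text{ is feasible at every }\nu\in\mathcal S\}.$$
Enlarging $\mathcal S$ can only decrease $C(\mathcal S)$.

**Lemma 2.** *$C(\{\nu\})=\mathrm{GL}(\nu,\mathcal C)\le\sum_{a\ne1}1/(2\Delta_a(\nu))$.*

## 3 RELATED WORK

MS belongs to the minimum empirical divergence family of Honda and Takemura (2011). Its exponent measures the evidence against an arm, and the arm is sampled until this evidence is about $\ln t$. We keep this principle and the explicit probabilities, but not the softmax form. Ramdas (2026) characterizes asymptotic optimality for unrelated i.i.d. arms through e-values. For structured i.i.d. problems, the Graves–Lai bound is attained under various conditions by Combes et al. (2017), Degenne et al. (2020), Dong and Ma (2023), and Van Parys and Golrezaei (2024). Degenne et al. solve the program by online learning, and Van Parys and Golrezaei use convex duality. Both ideas reappear below.

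Sequences with a gap were introduced by Seldin and Slivkins (2014), whose bound was improved by Pogodin and Lattimore (2019). Their algorithms also have worst-case guarantees, which we do not prove for PS. Zimmert and Seldin (2021) obtain logarithmic regret under a self-bounding condition, which holds when the gaps are the same in every round. Allesiardo et al. (2016) obtain logarithmic regret by shuffled elimination, given the horizon and an average gap that is already present after logarithmically many rounds. Wu et al. (2018) explore when an observed external factor makes regret cheap. In our problem the cheap periods must themselves be discovered.

Foster et al. (2022) show that the convex hull of the class governs *minimax* regret in adversarial decision making. Our results are an instance-dependent counterpart with exact constants.

We borrow four further tools:

- the duality between e-variables and KL projections (Grünwald et al., 2024);
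- the drift-plus-penalty method (Neely, 2010);
- the Prod update (Cesa-Bianchi et al., 2007);
- planted distributions, as used for random structures (e.g., Achlioptas and Coja-Oghlan, 2008).

## 4 PRICED SAMPLING

PS maintains a *leader* $\ell$. For each other action it keeps a *deficit*, which records how far the evidence against that action lags behind $\ln t$. Deficits determine prices, and an experiment is run more often when its evidence is worth more than its regret.

**Plans.** A *plan* $\theta=(c,f)$ consists of a positive probability vector $c$ on $[K]$ and continuous functions $f_{a,b}:\mathcal O\to\mathbb R$ such that
$$\sum_ac_a\,\nu'_a\big[e^{f_{a,b}}\big]\le1\qquad\text{for all }b\in[K]\text{ and }\nu'\in\mathcal A_b.\tag{3}$$
If we draw $a\sim c$ and observe $o$, then $f_{a,b}(o)$ is the evidence against $b$ being optimal. Given the leader $\ell$ and prices $(w_b)_{b\ne\ell}$, define
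$$\psi^\theta_a(o)=\sum_{b\ne\ell}w_bf_{a,b}(o)+r(o)-\frac{\mathbf 1\{a=\ell\}}{c_\ell}r(o).$$
This is an inverse propensity estimate of the *profit*
$$g_\theta(w,\nu):=\sum_ac_a\nu_a[\psi^\theta_a]=\sum_{b\neq\ell}w_b\sum_ac_a\nu_a[f_{a,b}]-\mathrm{cost}_\theta(\nu),$$
where $\mathrm{cost}_\theta(\nu)=\sum_ac_a(\mu_\ell(\nu)-\mu_a(\nu))$.

Plans form a separable space under the supremum norm. We fix a dense list of them, which depends only on $\mathcal M$.

**Lemma 3.** *Let $\ell=1$ be the unique best action of $\nu$. If $w$ is not feasible at $\nu$, then $g_\theta(w,\nu)>0$ for some listed plan $\theta$.*

**Epochs.** Time is divided into deterministic epochs $E_j=[T_j,T_{j+1})$. Dropping the index $j$ when it is clear, let
$$u=\ln T_j,\qquad\rho=\ln u,\qquad m=\lceil\ln\rho\rceil.$$
The epoch consists of $\lceil u/\rho^4\rceil$ consecutive *cells*. Each cell ends as soon as its length reaches $\rho^3$. Set
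$$H=|E_j|,\qquad V=u/\sqrt\rho,\qquad B=m^3H,\qquad\Gamma=Km^2,\qquad\eta=1/(m\Gamma^2).$$
Then $H=(1+o(1))u/\rho$ and $u_{j+1}-u_j\le H_j\le u_{j+1}-u_j+1$. Every fixed power of $m$ is $\rho^{o(1)}$.

A plan is *active* if it is among the first $m$ in the list, $\min_ac_a\ge1/m$, and $\|f_{a,b}\|_\infty\le m$ for all $a,b$.

Each round contains at most one *probe*, which plays a specified action and records the observation. A round without a probe plays the leader and discards the observation. We take $T_1$, depending only on $K$, large enough that $\rho_1\ge e$ and the probe probabilities below sum to at most one.

---

**Algorithm 1: Priced Sampling (PS)**

Play arbitrarily before $T_1$. Start with any leader $\ell$, deficits $D=0$, and an audit epoch.

*Audit epoch.*

1. In round $t$, probe each action with probability $u^2/(tH)$.
2. At the end, let $\ell$ be the action whose probes earned the largest total reward. The next epoch is routine.

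*Routine epoch.*

1. Set the prices $w_b=D_b/V$ for $b\ne\ell$. Give each active plan the intensity $x_\theta=\rho^2$.
2. For each cell $W$, as long as the intensities used in earlier cells of this epoch sum to less than $B$:
   - In round $t\in W$, probe action $a$ for plan $\theta$ with probability $x_\theta c^\theta_a/(t|W|)$.
   - After the cell, let $\hat g_\theta$ be the sum of $\psi^\theta_{I_t}(o_t)/x_\theta$ over the probes of $\theta$ in $W$, clipped to $[-\Gamma,\Gamma]$.
   - Update $x_\theta\leftarrow\max\{\rho^2,\ x_\theta(1+\eta\hat g_\theta)\}$.
3. For $b\ne\ell$, let $Y_b$ be the sum of $f^\theta_{I_t,b}(o_t)$ over all probes of the epoch, and update
$$D_b\leftarrow\big(D_b+(1+1/m)H-Y_b\big)_+.$$
4. If $\|D\|_2>mV$, raise an *alarm*: set $D=0$ and make the next epoch an audit. Otherwise the next epoch is routine.

---

Step 4 ensures that $w_b\le m$, so $|\psi^\theta_a|\le\Gamma$ for active plans. Since $\eta\Gamma\le1/2$, an intensity at most doubles between cells. The total intensity used in an epoch is therefore at most $3B$.

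**Theorem 4.** *For every sequence $z$ with a gap, PS satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(z)}{\ln T}\le C^*:=\sup_{\nu\in\mathcal L(z)}C\big(\mathcal R(z)\cup\{\nu\}\big).$$

Lemmas 1 and 2 give the following consequences.

**Corollary 5.** *Let $z$ have a gap.*

1. *$C^*\le\sup_{\nu\in\mathcal L(z)}\mathrm{GL}(\nu,\mathcal C)\le\sum_{a\neq1}1/(2\underline\Delta_a)$. In particular, PS is consistent.*
2. *If $\mathcal R(z)\neq\emptyset$, then $C^*\le C(\mathcal R(z))\le\inf_{\nu\in\mathcal R(z)}\mathrm{GL}(\nu,\mathcal C)$.*
3. *If $\frac1T\sum_{t\le T}z_t\to\nu$, at any rate, then $C^*=\mathrm{GL}(\nu,\mathcal C)$.*

### 4.1 Proof of Theorem 4

Fix $z$ and $\varepsilon\in(0,1)$, and let $\Delta=\frac12\min_{a\ne1}\underline\Delta_a$. All $o(\cdot)$ terms are deterministic and refer to $j\to\infty$. We consider epochs $j\ge j_0$, where $j_0$ is a large constant depending on $z$ and $\varepsilon$. By Lemma 1, we may assume that action 1 wins by $\Delta$ in $z_W$ whenever $|W|\ge\rho_{j_0}^3$.

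For large $T$, the maximum in the definition of regret is attained by action 1. We split the regret against this action into three parts:

- (F1) epochs whose leader is not 1;
- (F2) audit epochs with leader 1;
- (F3) routine epochs with leader 1.

We use one concentration inequality. Let $\xi_t$ be independent, with $|\xi_t|\le G$ and $\sum_t\mathbb P(\xi_t\ne0)\le x$. For $0<\delta\le G$,
$$\mathbb P\Big(\Big|\sum_t(\xi_t-\mathbb E\xi_t)\Big|\ge\delta x\Big)\le2\exp\Big(-\frac{\delta^2x}{4G^2}\Big).\tag{4}$$
This is Chernoff's bound with parameter $\delta/(2G^2)$, using $e^y\le1+y+y^2$ for $|y|\le1$.

**The term (F1).** By (4) with $x=u_j^2$, an audit in epoch $j$ selects a wrong leader with conditional probability at most
$$\alpha_j=2K\exp(-\Delta^2u_j^2/16).$$

Now consider a cell $W$ of a routine epoch with $\ell\ne1$. Given the past, its rounds are independent. Since $z_W\in\mathcal A_1$, condition (3) shows that the evidence $Y$ against action 1 collected in $W$ satisfies
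$$\begin{aligned}\mathbb E[e^Y\mid\text{past}]&=\prod_{t\in W}\Big(1+\sum_{\theta,a}\frac{x_\theta c_a^\theta}{t|W|}(z_t)_a\big[e^{f^\theta_{a,1}}-1\big]\Big)\\&\le\exp\Big(\sum_\theta x_\theta\sum_ac_a^\theta\,(z_W)_a\big[e^{f^\theta_{a,1}}-1\big]\Big)\le1.\end{aligned}\tag{5}$$
Randomization takes the place of stationarity in this step: only the average $z_W$ has to lie in $\mathcal A_1$.

Suppose that the leader of epoch $j>j_0$ is wrong. Let $s\le j$ be the epoch following the last audit among $j_0,\dots,j-1$, with $s=j_0$ if there is none. If $s>j_0$, that audit failed. Epochs $s,\dots,j-1$ are routine with a wrong leader, and epochs $s,\dots,j-2$ raised no alarm. For $s\le j-2$, Steps 3 and 4 therefore imply
$$\sum_{i=s}^{j-2}Y_{i,1}\ge(1+1/m_j)(u_{j-1}-u_s)-m_jV_j,$$
where $Y_{i,1}$ is the value of $Y_1$ in epoch $i$.

By (5) and Markov's inequality, the probability of this event given the history before epoch $s$ is at most
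$$\exp\big(2u_s+m_jV_j-(1+1/m_j)u_{j-1}\big).$$
This bound is at least one when $s\ge j-1$, so it holds for every $s$. Summing over $s$, and writing $\ell_j$ for the leader during epoch $j$,
$$\mathbb P(\ell_j\ne1)\le e^{m_jV_j-(1+1/m_j)u_{j-1}}\Big(e^{2u_{j_0}}+\sum_{s>j_0}\alpha_{s-1}e^{2u_s}\Big).$$
The series converges. Epoch $j$ has at most $e^{u_{j+1}}$ rounds, and $u_{j+1}-u_{j-1}+m_jV_j=o(u_j/m_j)$. Hence
$$\text{(F1)}=O\Big(\sum_je^{-u_j/(2m_j)}\Big)=O(1).$$

**High prices create a profitable window.** We claim that there is $\gamma>0$ with the following property. For all large $j$ and every $w\ge0$ with $\|w\|_1\ge C^*+\varepsilon$, some active plan $\theta$ and some window $W\subset E_j$ satisfy
$$|W|\ge\rho^5\qquad\text{and}\qquad g_\theta(w,z_W)\ge\gamma.\tag{6}$$

Let $\Sigma=\{w\ge0:\|w\|_1=C^*+\varepsilon\}$ and take $(w,\nu)\in\Sigma\times\mathcal L(z)$. By the definition of $C^*$, the vector $w$ is infeasible at some $\nu^\circ\in\mathcal R(z)\cup\{\nu\}$. By Lemma 3 and continuity, the profit of some listed plan is bounded below by a positive number on an open neighborhood $N\times U$ of $(w,\nu^\circ)$.

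Assign to $(w,\nu)$ the open set $N\times\mathcal C$ if $\nu^\circ\in\mathcal R(z)$, and $N\times U$ otherwise. Finitely many of these sets cover the compact set $\Sigma\times\mathcal L(z)$. They also cover $\Sigma\times U_0$ for some neighborhood $U_0$ of $\mathcal L(z)$. Let $\gamma$ be the smallest of their profit bounds.

For large $j$, their plans are all active and $z_{E_j}\in U_0$. Given $w\in\Sigma$, pick a covering set that contains $(w,z_{E_j})$. If it is of the second kind, take $W=E_j$. If it is of the first kind, recurrence supplies $W$, because $E_j$ contains all rounds in $[T_j,T_j^{1+1/\rho^5}]$.

This proves (6) on $\Sigma$. For $\lambda\ge1$ we have $g_\theta(\lambda w,z_W)\ge\lambda g_\theta(w,z_W)$, since $\mathrm{cost}_\theta(z_W)\ge0$. The claim follows.

**Good epochs.** Consider a routine epoch with leader 1. Let $x_{\theta,k}$ be the intensity used for $\theta$ in cell $W_k$. Sums over $k$ run over the cells in which Step 2 is executed. The expected regret of the epoch is the expectation of
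$$Q=\sum_{\theta,k}x_{\theta,k}\,\mathrm{cost}_\theta(z_{W_k})\in[0,3B].$$

Let $\delta=\rho^{-1/4}$. For each $(\theta,k)$, consider the sums of $\psi^\theta_{I_t}(o_t)$ and of $f^\theta_{I_t,b}(o_t)$, $b\ne1$, over the probes of $\theta$ in $W_k$. Call the epoch *good* if each of these sums is within $\delta x_{\theta,k}$ of its mean given the history before $W_k$. Since $x_{\theta,k}\ge\rho^2$, inequality (4) bounds the conditional probability of a bad epoch by
$$\beta_j=2Km\lceil u/\rho^4\rceil\exp\big(-\rho^{3/2}/(4\Gamma^2)\big).$$
This is smaller than every power of $1/u$, so $\sum_j\beta_ju_j^2<\infty$.

Let $D_j$ be the deficit vector at the start of epoch $j$, and define the potential
$$\Phi_j=\mathbf 1\{\ell_j=1\}\,\frac{\|D_j\|_2^2}{2V_j}.$$
We show that *a good epoch raises no alarm and satisfies*
$$Q+(1+\varepsilon)(\Phi_{j+1}-\Phi_j)\le(1+\varepsilon)(C^*+2\varepsilon)H.\tag{7}$$

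In a good epoch, $|\hat g_{\theta,k}-g_\theta(w,z_{W_k})|\le\delta$, because clipping can only reduce the error. The intensity update gives
$$x_{\theta,k+1}\le x_{\theta,k}+\eta\,x_{\theta,k}\hat g_{\theta,k}+\rho^2.$$
Intensities start at their smallest possible value, and there are at most $H/\rho^3$ cells. Telescoping yields
$$\sum_{\theta,k}x_{\theta,k}\,g_\theta(w,z_{W_k})\ge-\frac{mH}{\eta\rho}-3B\delta=-o(H).$$
By the definition of the profit and by goodness,
$$\sum_bw_bY_b\ge Q+\sum_{\theta,k}x_{\theta,k}\,g_\theta(w,z_{W_k})-3B\delta Km\ge Q-o(H).$$

Put $y_b=(1+1/m)H-Y_b$ and $\tilde\Phi=\|D_j+y\|_2^2/(2V)$. Since $V_j$ is nondecreasing, $\Phi_{j+1}\le\tilde\Phi$. Goodness gives $|Y_b|\le3B(m+1)$, so $\|y\|_2^2/V=o(H)$ and $\|y\|_2=o(V)$. Expanding the square in $\tilde\Phi$, we obtain
$$Q+\tilde\Phi-\Phi_j\le(1+1/m)H\|w\|_1+o(H).\tag{8}$$

*Case 1: the total intensity reaches $B$.* Every active plan has cost at least $\Delta/m$ in every cell, so $Q\ge\Delta m^2H$. The right side of (8) is at most $3KmH$. Thus $\tilde\Phi\le\Phi_j$ for large $j$, and there is no alarm. The left side of (7) is at most
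$$(1+\varepsilon)(Q+\tilde\Phi-\Phi_j)-\varepsilon Q\le6KmH-\varepsilon\Delta m^2H\le0.$$

*Case 2: the total intensity stays below $B$.* We show that $\|w\|_1<C^*+\varepsilon$. Otherwise, take $\theta$ and $W$ from (6). The window $W$ contains $q\ge\rho^2/2$ whole cells and parts of at most two others. Cell lengths lie in $[\rho^3,\rho^3+1]$, and $g_\theta(w,\cdot)$ is affine and bounded by $\Gamma$. Hence
$$\sum_{k:W_k\subset W}g_\theta(w,z_{W_k})\ge\gamma q-4\Gamma-q\Gamma/\rho^3.$$
Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $\eta\Gamma^2=1/m$,
$$\ln x_{\theta,k+1}-\ln x_{\theta,k}\ge\eta\big(g_\theta(w,z_{W_k})-\delta-1/m\big).$$
For large $j$, the value of $\ln x_\theta$ therefore grows by at least $\eta\gamma\rho^2/4$ over these cells. On the other hand, $0\le\ln x_\theta\le\ln(2B)\le2\rho$ throughout the epoch. This is a contradiction for large $j$.

So $\|w\|_1<C^*+\varepsilon$. Then $\|D_j+y\|_2\le(C^*+\varepsilon+o(1))V\le mV$, and there is no alarm. Inequality (7) follows from (8) and $Q\ge0$.

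**The term (F2).** An audit with leader 1 in epoch $j>j_0$ can only follow a bad epoch. Its expected regret is at most $Ku_j^2$. Hence
$$\text{(F2)}\le O(1)+K\sum_j\beta_{j-1}u_j^2=O(1).$$

**The term (F3).** In a bad epoch, the left side of (7) is at most $3B+m^2V\le u^2$. In an audit, or an epoch with a wrong leader, $\Phi_j=\Phi_{j+1}=0$.

Let $T\in E_J$. The unfinished epoch contributes at most $3B_J=o(\ln T)$. Summing (7) over the earlier epochs, and using $\Phi_J\ge0$,
$$\text{(F3)}\le(1+\varepsilon)(C^*+2\varepsilon)\sum_{j<J}H_j+2\,\mathbb E\Phi_{j_0}+\sum_j\beta_ju_j^2+o(\ln T).$$
Finally, $\sum_{j<J}H_j\le1+\ln T$. Adding the three terms and letting $\varepsilon\to0$ proves the theorem. ∎

## 5 A MATCHING LOWER BOUND

A set $\mathcal S\subset\mathcal C$ is *regular* if there is $d>0$ such that every $\nu\in\mathcal S$ satisfies two conditions:

1. Action 1 wins by $d$ in $\nu$.
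2. For each $b\ne1$, the set $\{\nu'\in\mathcal A_b:\nu'_1=\nu_1\}$ is empty or contains a model in which $b$ wins by $d$.

The second condition says that ties in the alternatives can be broken. For unstructured bandits it holds whenever $\mu_1$ is bounded away from 1.

**Theorem 6.** *Let $\mathcal S$ be regular. Let $z_1,z_2,\dots$ be independent random elements of $\mathcal M$ whose barycenters $\nu^{(t)}$ lie in $\mathcal S$. Every consistent algorithm satisfies, for almost every $z$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(z)}{\ln T}\ge C(\mathcal S).$$
*In particular, this holds for every deterministic sequence in $\mathcal S\cap\mathcal M$.*

The classical change of measure does not prove this. An alternative in $\mathcal C\setminus\mathcal M$ has to be simulated by a random sequence in $\mathcal M$. Consistency is not uniform over sequences, so it does not bound the regret averaged over that random sequence. We instead plant the learner's observations inside a single sequence that has a different best action.

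**Corollary 7.** *In the setting of Theorem 6, suppose that every model in $\mathcal S$ is a recurrent regime of $(\nu^{(t)})$. Then, for almost every $z$, PS satisfies*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T(z)}{\ln T}=C(\mathcal S),$$
*which is the smallest constant that a consistent algorithm can attain.*

Randomization is necessary even for consistency, by a standard argument. Suppose a deterministic algorithm has regret $o(T)$ when the two arms always pay $1/2$ and $0$. It then pulls the second arm on a set of density zero. Raise that arm's reward to 1 in all other rounds. The algorithm behaves as before, so it has linear regret on a sequence with a gap.

## 6 EXAMPLES

**Unstructured bandits.** Let $\mathcal C$ consist of all tuples of laws on $[0,1]$. Taking $a=b$ in (2) gives
$$w_b\,\mathcal K_{\inf}(\nu_b,\mu_1(\nu))\le\Delta_b(\nu).$$
These inequalities also suffice for feasibility, since $\nu^b$ may differ from $\nu$ in arm $b$ alone. Hence $C(\mathcal R)$ is the right side of (1). For Bernoulli arms the same holds with the binary divergence $\mathrm{kl}$.

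**Drift can help.** Take two Bernoulli arms with means $p_t+\Delta$ and $p_t$, where $0<\Delta\le1/4$ and
$$p_t=(1/2-\Delta)\sin^2\sqrt{\ln t}.$$
On the scale $\ln t$, the period is of order $\sqrt{\ln t}$, so every $p\in[0,1/2-\Delta]$ gives a recurrent regime. By Corollary 7 the optimal constant is
$$\min_p\frac{\Delta}{\mathrm{kl}(p,p+\Delta)}\le\frac{\Delta}{-\ln(1-\Delta)}\le1.$$
Freezing the base rate at any fixed $p\in(0,1/2)$ would instead give a constant of order $1/\Delta$ as $\Delta\to0$.

**Convex structure is preserved.** If $\mathcal M$ is convex, Corollary 5 gives the i.i.d. Graves–Lai constant on every sequence whose averages converge to a model with a unique best action. Examples of convex classes are:

- linear bandits with arbitrary reward laws on $[0,1]$;
- semi-bandits and feedback graphs with arbitrarily correlated coordinates;
- contextual bandits with finitely many contexts and any policy class, taking the policies as actions.

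Averages converge for periodic sequences and for almost every path of a stationary ergodic process, with no mixing assumption. They still converge if such a sequence is altered on a set of rounds of density zero.

**Nonconvex structure can be lost.** Let $\mathcal M$ consist of Bernoulli arms whose means are weakly unimodal along $1,\dots,K$. Let $\nu$ have means $1/2>\mu_1>\dots>\mu_K>0$. In the i.i.d. problem only the neighbor of the best arm matters (Combes and Proutière, 2014):
$$\mathrm{GL}(\nu,\mathcal M)=\frac{\Delta_2}{\mathrm{kl}(\mu_2,\mu_1)}.$$
For $0\le x\le1/2$, the vector $\mu+xe_b$ is the average of the unimodal vectors $2\mu$ and $2xe_b$. Within $\mathcal C$, each arm can therefore be raised above $\mu_1$ on its own, and
$$\mathrm{GL}(\nu,\mathcal C)=\sum_{b\ge2}\frac{\Delta_b}{\mathrm{kl}(\mu_b,\mu_1)}.$$
The ratio of the two constants is close to $K-1$ when the gaps are nearly equal. By Theorem 6, a consistent algorithm pays the larger constant even on the i.i.d. instance $\nu$.

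## 7 CONCLUSION

We have determined the optimal logarithmic regret of structured bandits in changing environments whose regimes are recurrent and regular. The constant is a Graves–Lai program over the convex hull of the class, with the dual constraints of all regimes imposed together. One algorithm with explicit sampling probabilities attains it and has logarithmic regret on every sequence with a gap.

Several questions remain. First, our bound is purely asymptotic. PS enumerates plans very slowly and is not meant for practical use, so an efficient version with finite-time guarantees would be valuable. Second, Theorem 4 still applies when some regimes do not recur, but we have not shown that it is optimal there. Finally, we prove nothing for sequences without a gap, and we do not know whether the pooled constant is compatible with sublinear regret on all sequences.

# Appendix

## A Proofs for Priced Sampling

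We use two standard facts. The first is the variational formula
$$\mathrm{KL}(P\|P')=\sup_{f\text{ continuous}}\big(P[f]+1-P'[e^f]\big)$$
for laws on a compact metric space. It shows that KL is convex and lower semicontinuous.

The second is the minimax theorem of Sion (1958). Let $X$ and $F$ be convex subsets of topological vector spaces, with $X$ compact. If $\Psi(x,f)$ is continuous and convex in $x$, and continuous and concave in $f$, then $\min_x\sup_f\Psi=\sup_f\min_x\Psi$.

For a fixed $\nu$ and $c\in(0,\infty)^K$, write $\boldsymbol\Delta=(\Delta_a(\nu))_a$ and
$$J_b(c)=\min_{\nu'\in\mathcal A_b}\sum_ac_a\mathrm{KL}(\nu_a\|\nu'_a),$$
with $\min\emptyset=\infty$. Each $J_b$ is either identically infinite, or finite, concave and positively homogeneous.

### A.1 Proof of Lemma 1

Let $v_t$ be real numbers with partial sums $S_n$, and let $W=(s,s']$. Summation by parts gives
$$\sum_{t\in W}\frac{v_t}t=\frac{S_{s'}}{s'}-\frac{S_s}{s+1}+\sum_{s<t<s'}\frac{S_t}{t(t+1)}.\tag{9}$$

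For the first claim, take $0<d<\underline\Delta_a$ and $v_t=\mu_1(z_t)-\mu_a(z_t)-d$. There is $\tau\ge0$ with $-\tau\le S_n\le n$ for all $n$. The right side of (9) is then at least $-\tau-1$, so
$$\mu_1(z_W)-\mu_a(z_W)\ge d-(\tau+1)/|W|.$$

For the second claim, take $v_t=(z_t)_a[f]-\nu_a[f]$ with $f$ continuous. Then $S_n=o(n)$. For each $\varepsilon>0$, the absolute value of (9) is at most $\varepsilon|W|+O(1)$, uniformly in $W$. Thus $z_W\to\nu$ as $|W|\to\infty$. ∎

### A.2 Proof of Lemma 3

We first show that an infeasible $w$ satisfies
$$\sum_bw_bJ_b(c)>c\cdot\boldsymbol\Delta\qquad\text{for some positive probability vector }c.\tag{10}$$
This is clear if $J_b\equiv\infty$ for some $b$ with $w_b>0$.

Otherwise, let $X$ be the set of $x\in\mathbb R^K$ for which there are $\nu^b\in\mathcal A_b$ with $x_a\ge\sum_bw_b\mathrm{KL}(\nu_a\|\nu_a^b)$ for all $a$. This set is nonempty, convex and upward closed. It is closed because the sets $\mathcal A_b$ are compact and KL is lower semicontinuous.

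Infeasibility means $\boldsymbol\Delta\notin X$. Strict separation gives $c\ge0$ with $\inf_{x\in X}c\cdot x>c\cdot\boldsymbol\Delta$. Since $X\subset[0,\infty)^K$, the inequality survives a small increase of every $c_a$. For positive $c$ the infimum equals $\sum_bw_bJ_b(c)$, and normalizing $c$ gives (10).

Next, fix $b$ and a real number $\gamma_b<J_b(c)$. If $\mathcal A_b\ne\emptyset$, apply the minimax theorem to
$$\Psi(\nu',f)=\sum_ac_a\big(\nu_a[f_a]+1-\nu'_a[e^{f_a}]\big).$$
We obtain continuous functions $f_a$ with
$$\sum_ac_a\nu_a[f_a]+1-k>\gamma_b,\qquad\text{where }k=\max_{\nu'\in\mathcal A_b}\sum_ac_a\nu'_a[e^{f_a}].$$
The functions $f_{a,b}=f_a-\ln k$ satisfy (3). Since $\ln k\le k-1$, they also satisfy $\sum_ac_a\nu_a[f_{a,b}]>\gamma_b$. If $\mathcal A_b=\emptyset$, a large constant function has both properties.

By (10), we can choose the $\gamma_b$ so that $\sum_bw_b\gamma_b>c\cdot\boldsymbol\Delta$. The resulting plan has positive profit. The profit is continuous in the plan, so some listed plan has positive profit too. ∎

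### A.3 Proof of Lemma 2

Let $w$ be feasible at $\nu$. Each witness $\nu^b$ is an alternative. Hence any $c$ that is feasible in the Graves–Lai program satisfies
$$\|w\|_1\le\sum_bw_b\sum_{a\ne1}c_a\mathrm{KL}(\nu_a\|\nu^b_a)\le\sum_{a\ne1}c_a\Delta_a(\nu).$$
This proves $C(\{\nu\})\le\mathrm{GL}(\nu,\mathcal C)$.

For the converse, consider
$$v=\inf\{c\cdot\boldsymbol\Delta:\ c\in(0,\infty)^K,\ J_b(c)\ge1\text{ for all }b\neq1\}.$$
Every such $c$ is feasible in the Graves–Lai program, so $v\ge\mathrm{GL}(\nu,\mathcal C)$. Since $\nu\notin\mathcal A_b$, we have $J_b>0$, and scaling $c$ gives a strictly feasible point. Lagrange duality provides $w\ge0$, with $w_b=0$ when $J_b\equiv\infty$, such that
$$v=\|w\|_1+\inf_{c>0}\Big(c\cdot\boldsymbol\Delta-\sum_bw_bJ_b(c)\Big).$$
The infimum is finite, so by homogeneity it is zero. By (10), $w$ is feasible at $\nu$. Thus $C(\{\nu\})\ge v\ge\mathrm{GL}(\nu,\mathcal C)$.

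Finally, a witness has $\mu_b(\nu^b)\ge\mu_1(\nu)$. Pinsker's inequality gives $\mathrm{KL}(\nu_b\|\nu^b_b)\ge2\Delta_b(\nu)^2$. Taking $a=b$ in (2) yields $w_b\le1/(2\Delta_b(\nu))$. ∎

## B Proofs for the Lower Bound

We use the strong law for square-integrable martingales. Almost surely, such a martingale converges if its predictable quadratic variation is bounded, and is of smaller order than that variation otherwise.

### B.1 Proof of Theorem 6

Let $\mathbb P$ be the joint law of $z$ and the interaction, and let $N_T=\#\{t\le T:I_t\ne1\}$.

**Step 1: regret controls the number of suboptimal plays.** Let $q_{t,a}(z)$ be the probability that $I_t=a$ on the sequence $z$. It depends only on $z_1,\dots,z_{t-1}$. Define
$$n_T(z)=\sum_{t\le T}\sum_aq_{t,a}\Delta_a(\nu^{(t)}),\qquad\xi_t=\sum_aq_{t,a}\big(\mu_1(z_t)-\mu_a(z_t)\big).$$
Then $\sum_{t\le T}\xi_t\le\mathrm{Reg}_T(z)$ and $\mathbb E[N_T\mid z]\le n_T/d$. Given $z_1,\dots,z_{t-1}$, the variable $\xi_t$ has mean $n_t-n_{t-1}$. Moreover,
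$$\xi_t^2\le1-q_{t,1}\le(n_t-n_{t-1})/d.$$
For $\gamma\in(0,1)$, the bound $e^y\le1+y+y^2$ now shows that $\exp\big(\gamma d\,[(1-\gamma)n_T-\sum_{t\le T}\xi_t]\big)$ is a supermartingale. Ville's maximal inequality gives
$$\mathbb P\big(\exists T:\ \mathrm{Reg}_T(z)\le(1-\gamma)n_T(z)-x\big)\le e^{-\gamma dx}.\tag{11}$$
This argument applies to any independent sequence in whose barycenters one action wins by a fixed margin.

By the strong law, almost every $z$ has a gap. Consistency and (11) give $n_T(z)=O(\sqrt T)$ almost surely. Conditionally on $z$, Markov's inequality then bounds the probability of $N_T\ge T^{3/4}$ by $O(T^{-1/4})$. The Borel–Cantelli lemma along $T=2^k$ shows that
$$N_T=o(T)\qquad\mathbb P\text{-almost surely}.\tag{12}$$

**Step 2: alternatives.** Fix $w$ that is feasible at every model of $\mathcal S$, and fix $\gamma\in(0,1)$. For each $t$ and each $b$ with $w_b>0$, let $\nu^b$ be the witness in (2) for $\nu^{(t)}$. Let $\nu''$ be the model supplied by regularity. For a small $s>0$, put $d'=sd/2$ and
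$$\nu^{t,b}=(1-s-d')\,\nu^b+s\,\nu''+d'\,\nu^{(t)}\in\mathcal C.$$
Action $b$ wins by $sd-d'=d'$ in $\nu^{t,b}$. The densities $h^{t,b}_a=d\nu^{(t)}_a/d\nu^{t,b}_a$ are at most $1/d'$, and $h_1^{t,b}=1$.

The mixing increases each divergence by at most $-\ln(1-s-d')$. Since $\Delta_a(\nu^{(t)})\ge d$ for $a\neq1$, we can choose $s$, independently of $t$, so that
$$\sum_bw_b\,\mathrm{KL}\big(\nu^{(t)}_a\|\nu^{t,b}_a\big)\le(1+\gamma)\Delta_a(\nu^{(t)})\qquad\text{for all }a\text{ and }t.\tag{13}$$
Define $\Lambda^b_T=\prod_{t\le T}h^{t,b}_{I_t}(o_t)$.

**Step 3: planting.** Fix $b$ with $w_b>0$ and $\alpha\in(0,1/2)$. Let $\pi'_t$ be a law on $\mathcal M$ with barycenter $\nu^{t,b}$. Let $\mathbb P'$ be the joint law of $z$ and the interaction when the $z_t\sim\pi'_t$ are independent.

Define a third law $\mathbb Q$ round by round. The learner chooses $I_t=a$ as usual, and then the pair $(z_t,o_t)$ is drawn from
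$$h_a^{t,b}(o)\ \zeta_a(do)\ \pi'_t(d\zeta).$$
This law has three properties.

- On the first $T$ rounds, $d\mathbb Q/d\mathbb P'=\Lambda^b_T$.
- Given the past and $I_t=a$, the observation has law $\nu^{(t)}_a$. The actions and observations therefore have the same law under $\mathbb Q$ as under $\mathbb P$. In particular, (12) holds under $\mathbb Q$.
- Given the past and $I_t=1$, the model $z_t$ has law $\pi'_t$.

By the last two properties and the strong law, $\mathbb Q$-almost every $z$ has a gap with best action $b$. Consistency gives $\mathrm{Reg}_T(z)\le T^\alpha$ for all large $T$, $\mathbb Q$-almost surely. Here $\mathrm{Reg}_T(z)$ is the expected regret of a fresh run on $z$, which is a function of $z_1,\dots,z_T$.

Consider the event
$$F_T=\big\{N_T\le T/2,\ \ \mathrm{Reg}_T(z)\le T^\alpha\big\}.$$
Apply Step 1 under $\mathbb P'$, with best action $b$ and margin $d'$, taking $1/2$ for $\gamma$ and $T^\alpha$ for $x$ in (11). Outside a set of sequences of probability $e^{-d'T^\alpha/2}$, the bound $\mathrm{Reg}_T(z)\le T^\alpha$ implies that actions other than $b$ are played at most $4T^\alpha/d'$ times in expectation.

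On $F_T$, action 1 is played at least $T/2$ times. Markov's inequality gives
$$\mathbb P'(F_T)\le e^{-d'T^\alpha/2}+8T^{\alpha-1}/d'.$$
Changing measure,
$$\mathbb Q\big(F_T\cap\{\Lambda^b_T\le T^{1-2\alpha}\}\big)\le T^{1-2\alpha}\,\mathbb P'(F_T)=O(T^{-\alpha}).$$
This is summable along $T=2^k$, while $F_T$ holds for all large $T$, $\mathbb Q$-almost surely. Hence, $\mathbb Q$-almost surely,
$$\ln\Lambda^b_T>(1-2\alpha)\ln T\qquad\text{for all large }T=2^k.\tag{14}$$
Statement (14) concerns only actions and observations, so it also holds $\mathbb P$-almost surely.

**Step 4: combining the alternatives.** Under $\mathbb P$, the process
$$\ln\Lambda^b_T-\sum_{t\le T}\mathrm{KL}\big(\nu^{(t)}_{I_t}\|\nu^{t,b}_{I_t}\big)$$
is a martingale for the filtration generated by the history and the next action. The function $h\ln^2h$ is bounded on $[0,1/d']$, so the predictable quadratic variation is $O(N_T)$. The martingale is therefore $o(N_T)+O(1)$ almost surely.

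Let $G_T=\sum_{t\le T}\Delta_{I_t}(\nu^{(t)})$, which is at least $dN_T$. Multiply (14) by $w_b$, sum over $b$, and apply (13). Along $T=2^k$,
$$(1-2\alpha)\|w\|_1\ln T\le(1+\gamma+o(1))\,G_T+O(1).$$
Let $\alpha,\gamma\to0$ and $\|w\|_1\to C(\mathcal S)$ along countable sequences. Since $G_T$ is nondecreasing, we obtain $\liminf_TG_T/\ln T\ge C(\mathcal S)$ almost surely.

Now $n_T(z)=\mathbb E[G_T\mid z]$. Fatou's lemma gives $\liminf_Tn_T(z)/\ln T\ge C(\mathcal S)$ for almost every $z$. Finally, (11) shows that $\mathrm{Reg}_T(z)\ge(1-\gamma)n_T(z)-O(1)$ almost surely, for each rational $\gamma\in(0,1)$. ∎

### B.2 Proof of Corollary 7

For each continuous $f$ and each $a$, the series
$$\sum_t\frac{(z_t)_a[f]-\nu^{(t)}_a[f]}{t}$$
has independent centered terms with summable variances, so it converges almost surely. Applying this to a countable dense set of functions shows that $z$ and $(\nu^{(t)})$ almost surely have the same recurrent regimes.

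Thus almost every $z$ has a gap and satisfies $\mathcal S\subset\mathcal R(z)$. Theorem 4 gives $\limsup_T\mathrm{Reg}_T(z)/\ln T\le C(\mathcal S)$. Theorem 6 gives the reverse bound for every consistent algorithm, including PS. ∎
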